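# Which Two-Hop Distances Can Be Learned from a Sparse Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two nodes of a network can be compared through their rows of $\mathbf P^2$, the matrix of expected common-neighbor counts. Mao, Chakrabarti and Sarkar predict node covariates from the Euclidean distance between these rows, which they estimate when the degree $d$ exceeds $n^{1/3}$. Which other norms could be used? We answer this for every symmetric norm and every $2\le d\le\sqrt n$, assuming only an upper bound on the edge probabilities. Up to absolute constants, the minimax error is the norm of one explicit vector, and one estimator attains it for all norms at once. In $\ell_p$, the parametric rate $d^{-1/2}$ is attainable exactly when $p<4$. The lower bound already holds for models of rank four. For every symmetric norm we also give a polynomial-time rate and a matching lower bound for low-degree polynomials. These indicate that the Euclidean norm is the strongest $\ell_p$ norm without a statistical-computational gap.

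## 1 Introduction

Suppose we want to guess a person's interests from the known interests of people who play a similar role in a social network. We must first decide who is similar. When the network is sparse, two people with identical roles typically have no friend in common. Mao, Chakrabarti and Sarkar [18] therefore compare how the two relate to everyone else, through their vectors of common-neighbor counts. Their algorithm, CN-VEC, is nearest-neighbor regression with the resulting distance.

Formally, let $\mathbf P$ be the matrix of edge probabilities. CN-VEC estimates the Euclidean distance between two rows of $\mathbf P^2$, and its guarantee assumes that this distance separates nodes with different latent positions. The norm matters. Two people may differ only in how they relate to a small group, and then a normalized $\ell_2$ distance barely notices the difference. A stronger norm gives a weaker assumption, provided that the distance can still be estimated. We ask which norms can be estimated, and how accurately.

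Plugging in the observed counts does not work. When the degree $d$ is below $\sqrt n$, almost every count is zero. The correction in [18] expands a square, so it is specific to $\ell_2$.

We propose an estimator, CN-NET, whose $k$-th largest error in a normalized row of $\mathbf P^2$ is at most of order

$$\varepsilon_k=\min\Big\{1,\ \frac1{\sqrt d}\Big(\frac nk\log\frac{en}k\Big)^{1/4}\Big\},$$

simultaneously for all $k$. We also construct one pair of priors showing that this profile is unavoidable. Hence **for every symmetric norm, the minimax error of the two-hop distance is of order $\|\varepsilon\|$**. Table 1 lists the consequences for $\ell_p$.

| Norm | Minimax error | Polynomial-time error, with matching low-degree bound |
|---|---|---|
| $1\le p\le2$ | $d^{-1/2}$ | $d^{-1/2}$ |
| $2<p<4$ | $d^{-1/2}$ | $d^{-1/p}$ |
| $p=4$ | $(\log d/d)^{1/2}$ | $d^{-1/4}$ |
| $4<p<\infty$ | $(\log d/d^2)^{1/p}$ | $d^{-1/p}$ |
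| $p=\infty$ | $1$ | $1$ |

*Table 1: Rates for $2\le d\le\sqrt n$, up to constants depending on $p$.*

The minimax characterization is our main result. CN-NET takes exponential time, so we also analyze a spectral estimator, which gives the last column. The low-degree bound is evidence that this column is optimal for efficient algorithms. It is not a proof of hardness for all of them.

Section 2 discusses earlier work. Section 3 gives the algorithms and theorems, Section 4 works out examples, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Related work

**Two-hop distances:** Three norms have been used on rows of $\mathbf P^2$. The $\ell_1$ norm gives the similarity distance of Lovász and Szegedy [17], the $\ell_2$ norm gives CN-VEC [18], and the $\ell_\infty$ norm underlies neighborhood smoothing [22]. The first and third were developed for dense graphs. Issartel [11] builds on [22] for degrees above $\sqrt{n\log n}$. Borgs et al. [2] reach sparser graphs through longer paths, under a finite-rank assumption. We know of no earlier study of how the attainable error depends on the norm.

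**Gram matrix estimation:** One-sided matrix completion [4, 21] recovers a Gram matrix from very sparse observations by exploiting low rank. Our bounds involve no rank, eigengap or smoothness.

**Spectral methods:** Our polynomial-time estimator combines singular value thresholding [6, 20] with the regularization theorem of [15], and its analysis is short. The rate $d^{-1/2}$ also appears for estimation in cut distance [13].

**Lower bounds:** Our hard instances are Bernoulli analogues of spiked matrix models. Statistical-computational gaps of this kind are known for sparse PCA [1, 8] and high-dimensional clustering [9]. We use the sub-Gaussian second-moment method [19] and the low-degree method [10, 14]. The additional ingredient is a spike that is active at all sparsity levels at once. This makes the bound sharp for every norm, including the logarithm at $p=4$.

**Other related problems:** The statistic inside CN-NET adapts the collision statistics used to test closeness of distributions [5]. Building a cover on one part of the data and evaluating it on another is a classical idea in learning theory [3].

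## 3 Proposed Work

**Model.** Let $\mathcal P$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,\rho]$, where $\rho$ is known. We observe a symmetric adjacency matrix $\mathbf A$ with independent entries $\mathbf A_{ij}\sim\mathrm{Bernoulli}(\mathbf P_{ij})$ for $i<j$, where $\mathbf P\in\mathcal P$. This includes every latent variable model $\mathbf P_{ij}=\rho f(z_i,z_j)$ of [18], conditionally on the latent vectors. Throughout,

$$d=n\rho,\qquad q=n\rho^2,\qquad 2\le d\le\sqrt n.$$

Thus $q\le1$ bounds the expected number of common neighbors of a pair. Nodes with equal rows of $\mathbf P$ are called *twins*.

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of coordinates. Such norms are monotone in the absolute values of the coordinates. Define $s_i\in[0,1]^n$ by $s_i(j)=(\mathbf P^2)_{ij}/q$ for $j\ne i$, and $s_i(i)=0$. The *two-hop distance* of a symmetric norm is

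$$D_{ij}=\|(\mathbf I-\mathbf e_i\mathbf e_i^T-\mathbf e_j\mathbf e_j^T)(s_i-s_j)\|.$$

Given estimates $\hat s_i$, we define $\hat D_{ij}$ by the same formula.

We write $|x|$ for the Euclidean norm and $\|x\|_p=(n^{-1}\sum_j|x_j|^p)^{1/p}$. With $\|\cdot\|_2$, the distance $D_{ij}$ is exactly the middle term in Assumption 3.2 of [18]. We write $x_k^*$ for the $k$-th largest absolute entry of $x$, and $\bar x_U$ for its average over a set $U$. Set

$$L_k=\log\frac{en}k,\qquad \gamma_k=\Big(\frac{L_k}{kq}\Big)^{1/4}=\frac1{\sqrt d}\Big(\frac{nL_k}k\Big)^{1/4},\qquad \varepsilon_k=\min(1,\gamma_k).$$

Finally, $\|W\|_{\psi_\alpha}=\inf\{t>0:\mathrm E\exp(|W/t|^\alpha)\le2\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Model-Agnostic Algorithm

We reach the estimator in three steps.

**Single counts:** The common-neighbor count $\mathbf C_{ij}$ has mean $qs_i(j)$. So $\mathbf C_{ij}/q$ is unbiased, but its standard deviation can be of order $q^{-1/2}\ge1$.

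**Pooled counts:** The average of $\mathbf C_{ij}/q$ over a fixed set of $k$ nodes concentrates once $kq$ is large. To control the $k$-th largest error, we need the averages over all such sets. These do not concentrate together, since one can choose a set consisting of two-hop neighbors of $i$.

**Pooled counts on a net:** If two sets have nearly the same average row of $\mathbf P$, one can stand in for the other. There are about $e^{kL_k}$ sets of size $k$, but $e^{O(L_k/\gamma^2)}$ of them represent all the others to accuracy $\gamma$, whatever $\mathbf P$ is. We learn these representatives from the columns outside the neighborhood of $i$. We then pool counts over the representatives only.

To compare sets, let $\mathbf B$ be a binary matrix and $a$ a binary vector. Split $[n]$ into $T=\lceil kL_k\rceil\le n$ fixed blocks $\beta$, each of size at most $2n/T$. For $k$-sets $U,V$, put $v=\mathbf 1_U-\mathbf 1_V$ and

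$$Y_\beta=\sum_{l\in\beta:\,a_l=0}\ \sum_{j\ne j'}v_jv_{j'}\mathbf B_{jl}\mathbf B_{j'l},\qquad \hat r(U,V)=\frac1{k\rho\sqrt{nT}}\sum_\beta\sqrt{(Y_\beta)_+}.\tag{1}$$

Let $\mathcal K$ be the set of powers of two $k\le n$ with $\gamma_k\le1$. The absolute constant $C_1$ is fixed in Lemma A.2.

> **Algorithm 1** CN-NET
>
> **Input:** $\mathbf A$, $\rho$, a node $i$. **Output:** $\hat s_i$.
>
> 1. Let $a$ be row $i$ of $\mathbf A$. Draw independent fair signs $\tau_1,\dots,\tau_n$.
> 2. Set $\mathbf B^\pm_{jl}=\mathbf A_{jl}\,1(\tau_j=\pm1,\ \tau_l=\mp1,\ j\ne i,\ l\ne i)$. Run steps 3–5 for $\mathbf B=\mathbf B^+$ and for $\mathbf B=\mathbf B^-$.
> 3. For each $k\in\mathcal K$, use $\hat r$ alone to choose a maximal family $\mathcal N_k$ of $k$-sets with pairwise $\hat r>C_1\gamma_k$. Assign to every $k$-set $U$ a member $\nu(U)$ with $\hat r(U,\nu(U))\le C_1\gamma_k$.
> 4. Set $\hat y(U)=\min\{1,\ (kq)^{-1}\sum_{j\in\nu(U)}(\mathbf Ba)_j\}$.
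> 5. Let $\hat y^\pm$ minimize $\max_{k\in\mathcal K,\,|U|=k}|\bar z_U-\hat y(U)|/\gamma_k$ over $z\in[0,1]^n$.
> 6. Return $2(\hat y^++\hat y^-)$, with entries clipped to $[0,1]$.

**Theorem 3.1.** *For every $\mathbf P\in\mathcal P$ and every $i$, the variable $R_i=\max_k(\hat s_i-s_i)_k^*/\varepsilon_k$ satisfies $\|R_i\|_{\psi_1}\le C$. In particular, for all symmetric norms simultaneously,*

$$\|\hat s_i-s_i\|\le R_i\|\varepsilon\|,\qquad |\hat D_{ij}-D_{ij}|\le(R_i+R_j)\|\varepsilon\|.$$

*Proof Sketch.* The square root in (1) gives the error of each block an exponential tail. With $kL_k$ independent blocks, we can take a union bound over all pairs of sets, so $\hat r$ has uniform error $O(\gamma_k)$. Sudakov's inequality then gives $\log|\mathcal N_k|=O(L_k/\gamma_k^2)$. Step 4 uses fresh edges, so its error is of order $\sqrt{\log|\mathcal N_k|/(kq)}=O(\gamma_k)$. See Section A. □

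We next return to covariates. As in [18], we observe $X_j=g(z_j)+\epsilon_j$ for $j$ in a fixed set $S$. We take the covariates to be scalar. The noise variables are centered, have variance $\sigma^2$, and are independent of each other and of everything else.

**Proposition 3.1.** *Fix a symmetric norm and $i\notin S$. Suppose that $|g(z_i)-g(z_j)|\le\Lambda(D_{ij}+\Delta_n)$ for all $j\in S$. Let $\hat X_i$ average $X_j$ over the $\kappa$ nodes of $S$ with smallest $\hat D_{ij}$, and let $r_\kappa$ be the $\kappa$-th smallest $D_{ij}$ over $j\in S$. Then*

$$\mathrm E(\hat X_i-g(z_i))^2\le\frac{\sigma^2}\kappa+C\Lambda^2\Big(r_\kappa+\Delta_n+\|\varepsilon\|\log\frac{e|S|}\kappa\Big)^2.$$

**Remark 3.1.** For $\ell_2$, the hypothesis follows from Assumptions 3.1 and 3.2 of [18]. It becomes weaker as $p$ grows. For every $p<4$, the price of estimating the distance has the same order as for $p=2$.

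### 3.2 Lower Bound for Low-Rank Models

Nearest-neighbor methods need only the ordering of distances, so we prove the lower bound for ordering.

**Theorem 3.2.** *For $n\ge C$, there are two priors $\Pi_+,\Pi_-$ on matrices in $\mathcal P$ of rank at most four with the following properties.*

1. *The induced laws of $\mathbf A$ are within $0.01$ in total variation.*
2. *Under $\Pi_+$, nodes 1 and 2 are twins, and with probability at least $0.99$ we have $D_{13}\ge c\|\varepsilon\|$ for every symmetric norm.*
3. *Under $\Pi_-$, the same holds with nodes 2 and 3 exchanged.*

*Consequently, for every symmetric norm, with absolute implied constants,*

$$\inf_{\hat D}\sup_{\mathbf P\in\mathcal P}\mathrm E|\hat D-D_{12}|\ \asymp\ \inf_{\hat s}\sup_{\mathbf P\in\mathcal P}\mathrm E\|\hat s-s_1\|\ \asymp\ \|\varepsilon\|.$$

*Proof Sketch.* We use a bipartite graph with probabilities $\frac\rho2(1+u_j\xi_l)$. Here $\xi$ has random signs, and $u$ is a randomly signed permutation of a small multiple of the profile $\varepsilon$. Although this profile is heavy-tailed, the overlap of two independent copies is sub-Gaussian with variance proxy $O(1/q)$. That bounds the second moment of the likelihood ratio. See Section B. □

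**Remark 3.2.** Knowing that $\mathbf P$ has rank four therefore does not improve the minimax rate in any symmetric norm. In this sense, being model-agnostic costs only a constant.

### 3.3 Polynomial-Time Algorithm

For a symmetric norm, define

$$\Psi=\max\{\|w\|:\ w\in[0,1]^n,\ \|w\|_2\le d^{-1/2}\}.$$

> **Algorithm 2** CN-SVT
>
> **Input:** $\mathbf A$, $\rho$, a node $i$. **Output:** $\hat s_i$.
>
> 1. Let $a$ be row $i$ of $\mathbf A$. Delete the edges at $i$, and then the edges at the $\lceil n/d\rceil$ nodes of largest remaining degree. Call the result $\mathbf A'$.
> 2. Form $\hat{\mathbf P}$ by soft-thresholding the singular values of $\mathbf A'$ at the smallest level that gives $\|\hat{\mathbf P}\|_F\le d$.
> 3. Return $\hat{\mathbf P}a/q$, with entries clipped to $[0,1]$.

**Theorem 3.3.** *Fix any symmetric norm.*

*(a) Algorithm 2 satisfies $\mathrm E\|\hat s_i-s_i\|^2\le C\Psi^2$ for all $\mathbf P\in\mathcal P$ and all $i$.*

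*(b) Let $n\ge C$ and $0<\eta\le c$. There are a matrix in $\mathcal P$ with $D_{12}=0$, and a prior on matrices in $\mathcal P$ of rank at most four under which $D_{12}\ge\eta^2\Psi/64$ with probability at least $1-2e^{-\eta^2\sqrt n/32}$. The corresponding laws $\mathbb P_0,\mathbb P_-$ of $\mathbf A$ satisfy*

$$|\mathrm E_-F-\mathrm E_0F|\le C\eta^2\sqrt{\mathrm{Var}_0F}$$

*for every polynomial $F(\mathbf A)$ of degree at most $n/d^2$.*

**Remark 3.3.** An estimator with worst-case error $o(\Psi)$ would distinguish these two laws when $\eta\to0$ slowly. For $d\le n^{1/2-\delta}$, part (b) shows that polynomials of degree $n^{2\delta}$ do not even separate their means on the scale of one standard deviation.

**Remark 3.4.** For $\ell_2$, both algorithms estimate $D_{ij}$, and hence $D_{ij}^2$, with error $O(d^{-1/2})$. After normalization, the sparse-case bound for $D_{ij}^2$ in Theorem 3.1 of [18] is $q+(n/d^3)\log^{5/2}n$. This is always at least $d^{-1/2}$, and it does not vanish for $d\le n^{1/3}$. CN-VEC has the advantage of being local, whereas both of our algorithms read the whole graph.

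**Complexity:** Algorithm 1 takes time $e^{O(n)}$. Algorithm 2 needs one singular value decomposition per node.

## 4 Examples

**The $\ell_p$ norms:** We have $\varepsilon_k^4=\min\{1,\phi(k/n)\}$, where $\phi(x)=\log(e/x)/(xd^2)$. This function decreases and equals one at some $x_0\asymp(\log d)/d^2$. Also $x_0\ge1/n$, because $q\le1$. Therefore

$$\|\varepsilon\|_p^p\asymp_p x_0+d^{-p/2}\int_{x_0}^1\Big(\frac{\log(e/x)}x\Big)^{p/4}dx.$$

The right side has order $d^{-p/2}$ for $p<4$, order $(\log d)^2/d^2$ for $p=4$, and order $x_0$ for $p>4$. For $p=\infty$, we have $\varepsilon_1=1$.

For $p\le2$, a constant vector gives $\Psi=d^{-1/2}$. For $p\ge2$, feasible vectors satisfy $\|w\|_p^p\le\|w\|_2^2\le1/d$, and an indicator of $\lfloor n/d\rfloor$ coordinates attains this order. This proves Table 1.

**Small groups:** Take the norm that averages the $k$ largest absolute entries. Then

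$$\|\varepsilon\|\asymp\varepsilon_k,\qquad \Psi=\min\{1,\sqrt{n/(kd)}\}.$$

So this distance can be estimated uniformly consistently if and only if $k\gg(n/d^2)\log d$. The polynomial-time guarantee needs $k\gg n/d$. At $d=n^{1/3}$, these sizes are $n^{1/3}\log n$ and $n^{2/3}$.

To see what this norm detects, suppose that $i$ and $j$ each have $k$ twins, and let $\delta=\|\mathbf P_{i\cdot}-\mathbf P_{j\cdot}\|_2/\rho>0$. The entries of $s_i-s_j$ at the two groups of twins differ by $\delta^2$. Hence $D_{ij}\ge\delta^2/2$, whatever the rest of the network looks like. For $k=1$ this is the argument of [22]. The same entries contribute only $O(\sqrt{k/n})$ to the $\ell_2$ distance.

## 5 Conclusion

For degrees up to $\sqrt n$, one vector determines the minimax error of the two-hop distance in every symmetric norm. Statistically, the Euclidean norm in CN-VEC can be strengthened to any $\ell_p$ with $p<4$ at no cost in rate. The low-degree bound suggests that efficient algorithms lose this rate as soon as $p>2$. We have not treated $d>\sqrt n$, and we do not have a reduction from a standard hardness assumption.

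# Supplementary Material

Section A proves the upper bounds for CN-NET, Section B the minimax lower bound, and Section C the computational results. We use four standard facts.

- **Bernstein [7].** Let $W$ be a sum of independent centered variables bounded by $b$, with total variance at most $v$. Then $|W|\le C(\sqrt{vu}+bu)$ with probability at least $1-2e^{-u}$. In particular, $\|W\|_{\psi_1}\le C(\sqrt v+b)$.
- **Talagrand [16, Theorem 6.21].** For independent centered $Z_l$, we have $\|\sum_lZ_l\|_{\psi_{1/2}}\le C(\mathrm E|\sum_lZ_l|+\|\max_l|Z_l|\|_{\psi_{1/2}})$.
- **Sudakov [16, Theorem 3.18].** If $x_1,\dots,x_N$ have pairwise Euclidean distances at least $\delta$, and $G$ is a standard Gaussian vector, then $\delta\sqrt{\log N}\le C\,\mathrm E\max_j\langle G,x_j\rangle$.
- **Negative association [12].** If $(W_j)$ is a uniformly random permutation of a fixed list, and the $f_j$ are nonnegative and nondecreasing, then $\mathrm E\prod_jf_j(W_j)\le\prod_j\mathrm Ef_j(W_j)$.

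## A Accuracy of CN-NET (Proof of Theorem 3.1 and Proposition 3.1)

Until the end of Lemma A.3, condition on $\tau$ and fix $\mathbf B\in\{\mathbf B^+,\mathbf B^-\}$. Each edge variable appears at most once in $(\mathbf B,a)$, so all their entries are independent. Write

$$\mathbf Q=\mathrm E\mathbf B,\qquad x=\mathrm Ea,\qquad y=\mathbf Qx/q\in[0,1]^n.$$

### A.1 Learning the net

Fix $k\in\mathcal K$ and condition on $a$. Put $\gamma=\gamma_k$, $t=kL_k\le n$, $h=k\rho$ and $M=\gamma^{-2}$. Each block has at most $b=2n/t$ columns. Direct calculation gives

$$M=h\sqrt{n/t}\ge\max(1,h),\qquad bh^2=2M^2,\qquad t\le T\le2t.\tag{2}$$

Define $f_U\in[0,1]^n$ by $f_U(l)=(1-a_l)h^{-1}\sum_{j\in U}\mathbf Q_{jl}$. The target of $\hat r$ is

$$r(U,V)=(nT)^{-1/2}\sum_\beta|(f_U-f_V)_\beta|,$$

where the subscript denotes restriction to a block. Cauchy–Schwarz, within blocks and across blocks, gives

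$$\|f_U-f_V\|_1/\sqrt2\le r(U,V)\le\|f_U-f_V\|_2.\tag{3}$$

**Lemma A.1.** *Fix $U,V,\beta$, and let $\mu=h(f_U-f_V)_\beta$. Then $\|\sqrt{(Y_\beta)_+}-|\mu|\|_{\psi_1}\le C\sqrt M$.*

*Proof.* The index $l$ runs over the columns of $\beta$ with $a_l=0$. Set

$$\zeta_{jl}=\mathbf B_{jl}-\mathbf Q_{jl},\quad \xi_l=\sum_jv_j\zeta_{jl},\quad N_l=\sum_jv_j^2\mathbf B_{jl},\quad Z_l=\xi_l^2-N_l,\quad Z=\sum_lZ_l.$$

Note that $\mathrm EN_l\le2h$. Let $H=\langle\mu,\xi\rangle/|\mu|$, with $H=0$ if $\mu=0$. Since $\mathbf B$ is binary,

$$Y_\beta=\sum_l\big[(\mu_l+\xi_l)^2-N_l\big]=(|\mu|+H)^2+Z-H^2.$$

Therefore

$$\big|\sqrt{(Y_\beta)_+}-|\mu|\big|\le2|H|+\sqrt{|Z|}.$$

The independent summands of $H$ are bounded by one and have total variance at most $2h$. So $\|H\|_{\psi_1}\le C\sqrt M$. It remains to prove $\|Z\|_{\psi_{1/2}}\le CM$.

Expanding the square gives

$$Z_l=\sum_{j\ne j'}v_jv_{j'}\zeta_{jl}\zeta_{j'l}-2\sum_jv_j^2\mathbf Q_{jl}\zeta_{jl}-\sum_jv_j^2\mathbf Q_{jl}^2.$$

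The first two terms are centered and uncorrelated. Thus $|\mathrm EZ_l|\le2k\rho^2$ and $\mathrm{Var}Z_l\le8h^2+8\rho^2h\le16h^2$. Summing over $l$ yields

$$|\mathrm EZ|\le4q/L_k\le4,\qquad \mathrm{Var}Z\le32M^2.$$

By Talagrand's inequality, it now suffices to show $\|\max_lW_l\|_{\psi_1}\le C\sqrt M$, where

$$W_l=|Z_l-\mathrm EZ_l|^{1/2}\le|\xi_l|+\sqrt{N_l}+\sqrt{2h}.$$

Suppose first that $h\le1$. Then $W_l\le2N_l+4$. Since $\mathrm P(N_l\ge j)\le(2h)^j/j!$,

$$\mathrm Ee^{\max_lN_l}\le e+b\sum_{j\ge2}\frac{(2eh)^j}{j!}\le CM^2.$$

Jensen's inequality gives $\|\max_lN_l\|_{\psi_1}\le C\log(2M)\le C\sqrt M$.

Now suppose that $h>1$. We have $\sqrt{N_l}\le\sqrt{2h}+1+|N_l-\mathrm EN_l|$, so Bernstein's inequality gives $\|W_l\|_{\psi_1}\le C\sqrt h$. By (2),

$$\|\max_lW_l\|_{\psi_1}\le C\sqrt h\log(2b)\le C\sqrt h\,b^{1/4}\le C\sqrt M.\qquad\square$$

**Lemma A.2.** *For a suitable absolute constant $C_1$, with conditional probability at least $1-e^{-kL_k}$,*

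$$\max_U\|f_U-f_{\nu(U)}\|_1\le C\gamma,\qquad \log|\mathcal N_k|\le CL_k/\gamma^2.$$

*Proof.* For fixed $U,V$, the block errors in Lemma A.1 are independent. By the exponential Markov inequality, their absolute values sum to more than $4TC\sqrt M$ with probability at most $2^Te^{-4T}\le e^{-3t}$. There are at most $\binom nk^2\le e^{2t}$ pairs. So, outside an event of probability $e^{-t}$, (2) gives

$$\max_{U,V}|\hat r(U,V)-r(U,V)|\le\frac{4TC\sqrt M}{h\sqrt{nT}}\le C_0\gamma$$

for an absolute constant $C_0$. Take $C_1=C_0+1$. Then $r(U,\nu(U))\le(2C_0+1)\gamma$, and (3) proves the first claim.

Distinct members of $\mathcal N_k$ satisfy $\|f_U-f_V\|_2\ge r(U,V)>\gamma$. Let $G$ be a standard Gaussian vector. Then $\langle G,f_U\rangle/\sqrt n=\bar\Gamma_U$, where

$$\Gamma_j=\frac1{\rho\sqrt n}\sum_lG_l(1-a_l)\mathbf Q_{jl}$$

is centered Gaussian with variance at most one. For $\theta>0$, Jensen's inequality gives $\max_Ue^{\theta\bar\Gamma_U}\le k^{-1}\sum_{j\le n}e^{\theta\Gamma_j}$. Hence $\mathrm E\max_U\bar\Gamma_U\le L_k/\theta+\theta/2$. Choose $\theta=\sqrt{2L_k}$ and apply Sudakov's inequality. □

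### A.2 Pooling the counts

Define the seminorm $\Phi(z)=\max_{k\in\mathcal K,\,|U|=k}|\bar z_U|/\gamma_k$. Since $|\bar z_U|\le(n/k)^{1/4}\|z\|_4$, we have $\Phi(z)\le\sqrt d\,\|z\|_4$. Also $\mathrm E\|z\|_4^m\le\max_j\mathrm E|z_j|^m$ for $m\ge4$. The moment characterization of the $\psi_1$ norm therefore gives

$$\max_j\|z_j\|_{\psi_1}\le Cd^{-1/2}\quad\Longrightarrow\quad\|\Phi(z)\|_{\psi_1}\le C.\tag{4}$$

**Lemma A.3.** *The vector $\hat y$ from step 5 satisfies $\|\Phi(\hat y-y)\|_{\psi_1}\le C$.*

*Proof.* Let $w=\mathbf Q(a-x)/q$ and $\omega=1+d^{-1}\sum_la_l$. Each $w_j$ has summands bounded by $1/d$ and variance at most $1/d$. By Bernstein's inequality and (4), the variable $\Omega=\omega+\Phi(w)$ has $\|\Omega\|_{\psi_1}\le C$.

Fix $k\in\mathcal K$ and $u\ge1$. Condition on $a$ and on the columns of $\mathbf B$ with $a_l=0$, and suppose the conclusion of Lemma A.2 holds. This fixes $\mathcal N_k$ and $\nu$, and leaves the law of the other columns unchanged. Truncation in step 4 can only reduce the error. So, with $V=\nu(U)$,

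$$|\hat y(U)-\bar y_U|\le\frac1{kq}\Big|\sum_{j\in V}((\mathbf B-\mathbf Q)a)_j\Big|+|\bar w_V|+|\bar y_V-\bar y_U|.$$

The sum in the first term has variance at most $k\rho\cdot\omega d=\omega kq$. Moreover,

$$\frac{\log|\mathcal N_k|+uL_k}{kq}\le Cu\gamma_k^2.$$

Apply Bernstein's inequality and a union bound over $\mathcal N_k$. With probability at least $1-2e^{-uL_k}$, the first term is at most $C(\sqrt{\omega u}\,\gamma_k+u\gamma_k^2)\le C(\omega+u)\gamma_k$ for all $U$.

The second term is at most $\Phi(w)\gamma_k$.

In the third term, the columns with $a_l=0$ contribute at most $\|f_U-f_V\|_1\le C\gamma_k$. Each other column contributes at most $1/n$. Their total is at most $\omega\rho\le\omega\gamma_k$, since $\rho=q/d\le d^{-1/2}\le\gamma_k$.

Write $\mathrm{err}_k=\max_{|U|=k}|\hat y(U)-\bar y_U|$. We have shown, for some $C\ge1$, that

$$\mathrm P\big(\mathrm{err}_k>C(u+\Omega)\gamma_k\big)\le2e^{-uL_k}+e^{-kL_k}.$$

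If $u>k$, the event is empty, because $\mathrm{err}_k\le1$ and $\gamma_k\ge k^{-1/4}$. So its probability is at most $3e^{-uL_k}$ for every $u\ge1$. Summing over powers of two,

$$\mathrm P\Big(\max_{k\in\mathcal K}\mathrm{err}_k/\gamma_k>C(u+\Omega)\Big)\le3\sum_{k\in\mathcal K}\Big(\frac k{en}\Big)^u\le6e^{-u}.$$

Finally, $y$ is feasible in step 5, so $\Phi(\hat y-y)\le2\max_k\mathrm{err}_k/\gamma_k$. □

*Proof of Theorem 3.1.* Let $y^\pm$ be the targets for $\mathbf B^\pm$. The vector $2(y^++y^-)-s_i$ vanishes at $i$. At $j\ne i$ it equals

$$-\frac{\tau_j}q\sum_{l\ne j}\tau_l\mathbf P_{jl}\mathbf P_{il}.$$

As a function of $\tau$, this is sub-Gaussian with variance proxy at most $n\rho^4/q^2=1/n\le1/d$. By (4), Lemma A.3 and the triangle inequality, the vector $z=2(\hat y^++\hat y^-)-s_i$ satisfies $\|\Phi(z)\|_{\psi_1}\le C$.

Given $j\le n$, choose a power of two $k$ with $2k-1\le j<4k-1$. Then $\gamma_k\le2\gamma_j$. If $k\in\mathcal K$, fewer than $k$ entries of $z$ exceed $\Phi(z)\gamma_k$, and fewer than $k$ lie below $-\Phi(z)\gamma_k$. Thus $z_j^*\le2\Phi(z)\gamma_j$. If $k\notin\mathcal K$, then $\varepsilon_j>1/2$.

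Clipping does not increase any coordinate error, and leaves each at most one. So $R_i\le2+2\Phi(z)$. The remaining claims follow from monotonicity of symmetric norms and the triangle inequality. □

*Proof of Proposition 3.1.* Let $\bar R$ be the average of the $\kappa$ largest $R_j$ with $j\in S$. Jensen's inequality gives $\mathrm Ee^{\bar R/C}\le2|S|/\kappa$, so $\mathrm E\bar R^2\le C\log^2(e|S|/\kappa)$.

The selected nodes minimize the average of $\hat D_{ij}$ over $\kappa$-subsets of $S$. Compare them with the true $\kappa$ nearest nodes, applying Theorem 3.1 to both sets. Their average true distance is then at most $r_\kappa+2(R_i+\bar R)\|\varepsilon\|$. The hypothesis on $g$ turns this into the stated bias term. The selection is independent of the covariate noise, which adds $\sigma^2/\kappa$. □

## B Minimax lower bound (Proof of Theorem 3.2)

Let $m=\lfloor(n-3)/2\rfloor\ge n/4$. Choose disjoint sets $I,J$ of size $m$ that avoid $\{1,2,3\}$. Fix $\eta\in(0,1]$ and a nonincreasing vector $w\in[d^{-1/2},1]^n$.

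Let $(u_j)_{j\in J}$ be a uniformly random permutation of $(\eta w_1,\dots,\eta w_m)$ with independent fair signs. Set $u_2=\eta$ and $u_3=-\eta$, and set $u_1=\pm\eta$ under $\Pi_\pm$. Draw independent fair signs $(\xi_l)_{l\in I}$. Define

$$\mathbf P_{jl}=\mathbf P_{lj}=\frac\rho2(1+u_j\xi_l)\qquad(j\in J\cup\{1,2,3\},\ l\in I),$$

with all other entries zero. This matrix lies in $\mathcal P$ and has rank at most four.

Let $\mathbb P_\pm$ be the induced laws of $\mathbf A$, and let $\mathbb P_0$ be the law when $u=0$. For two independent draws from the same prior,

$$\langle u,u'\rangle\overset{\mathrm{law}}=\eta^2(3+\Sigma),\qquad \Sigma=\sum_{j\le m}\tau_jw_jw_{\pi(j)},\tag{5}$$

where $\pi$ is a uniform permutation of $[m]$ and the $\tau_j$ are independent fair signs.

**Lemma B.1.** *With prior probability at least $1-2e^{-\eta^2\sqrt n/32}$, any $i,i'\in\{1,2,3\}$ with $u_i=-u_{i'}$ satisfy $D_{ii'}\ge\eta^2\|w\|/64$ for every symmetric norm.*

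*Proof.* For $j\in J$, direct calculation gives

$$|s_i(j)-s_{i'}(j)|=\frac{\eta m}{2n}\,|\bar\xi_I+u_j|.$$

By Hoeffding's inequality, $|\bar\xi_I|\le\eta/(2\sqrt d)$ except with probability $2e^{-m\eta^2/(8d)}\le2e^{-\eta^2\sqrt n/32}$. On that event, the display is at least $\eta|u_j|/16$. Finally, $\|(w_1,\dots,w_m,0,\dots,0)\|\ge\|w\|/4$, because $w$ is nonincreasing and $m\ge n/4$. □

**Lemma B.2.** *If $w=\varepsilon$, then $\mathrm Ee^{\theta\Sigma}\le e^{C\theta^2/q}$ for all real $\theta$.*

*Proof.* By symmetry, assume $\theta>0$. Averaging over the signs and using $\varepsilon_j\le\gamma_j$,

$$\mathrm Ee^{\theta\Sigma}\le\mathrm E\prod_{j\le m}\cosh(\theta\gamma_j\gamma_{\pi(j)}).$$

The condition $\theta\gamma_j^2>L_j/2$ is equivalent to $jL_j<4\theta^2/q$. Since $jL_j$ increases, the indices $j\le m$ satisfying it form an initial segment $[j_0]$, possibly empty.

If $j_0\ge1$, the inequality $L_j\le L_{j_0}(1+\log(j_0/j))$ gives

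$$\sum_{j\le j_0}\gamma_j^2=q^{-1/2}\sum_{j\le j_0}\sqrt{L_j/j}\le C\sqrt{j_0L_{j_0}/q}\le C\theta/q.$$

By Cauchy–Schwarz and monotonicity, $\sum_{j\le j_0}\gamma_j\gamma_{\pi(j)}\le\sum_{j\le j_0}\gamma_j^2$. The same holds for $\pi^{-1}$. So the factors with $j\le j_0$ or $\pi(j)\le j_0$ have product at most $e^{C\theta^2/q}$, for every $\pi$.

For the other factors, put $\tilde\gamma_j=\gamma_j1(j>j_0)$. Then $\theta\tilde\gamma_j\tilde\gamma_{j'}\le(L_j+L_{j'})/4$. Use negative association and the bound $\cosh z\le1+z^2e^z/2$ for $z\ge0$:

$$\mathrm E\prod_j\cosh(\theta\tilde\gamma_j\tilde\gamma_{\pi(j)})\le\prod_j\frac1m\sum_{j'}\cosh(\theta\tilde\gamma_j\tilde\gamma_{j'})\le\exp\Big\{\frac{\theta^2}{2m}\Big(\sum_{j\le n}\gamma_j^2e^{L_j/4}\Big)^2\Big\}.$$

The last sum is at most

$$\frac{Cn}d\int_0^1x^{-3/4}\sqrt{\log(e/x)}\,dx\le\frac{Cn}d.$$

Since $m\ge n/4$ and $n/d^2=1/q$, the lemma follows. □

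*Proof of Theorem 3.2.* Take $w=\varepsilon$ and put $\lambda=\rho/(2-\rho)\le\rho$. Edges are independent under $\mathbb P_0$, so

$$\begin{aligned}
1+\chi^2(\mathbb P_\pm,\mathbb P_0)&=\mathrm E\prod_{j,l}(1+\lambda u_ju'_j\xi_l\xi'_l)\le\mathrm Ee^{\lambda\langle u,u'\rangle\langle\xi,\xi'\rangle}\\
&\le\mathrm Ee^{q\langle u,u'\rangle^2/2}\le e^{9\eta^4}\,\mathrm Ee^{\eta^4q\Sigma^2}.
\end{aligned}$$

Here we used $m\lambda^2\le q\le1$ and (5). For an independent standard normal $G$ and small $\eta$, Lemma B.2 gives

$$\mathrm Ee^{\eta^4q\Sigma^2}=\mathrm Ee^{\sqrt{2q}\,\eta^2G\Sigma}\le\mathrm Ee^{C\eta^4G^2}=1+O(\eta^4).$$

Thus $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C\eta^2$. Fix a small absolute $\eta$ that makes this at most $0.01$. Lemma B.1 gives properties 2 and 3 for $n\ge C$.

Let $\delta=c\|\varepsilon\|$ be the separation in those properties. Every estimator satisfies

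$$\mathbb P_+(\hat D\ge\delta/2)+\mathbb P_-(\hat D<\delta/2)\ge0.99.$$

Under $\Pi_+$ we have $D_{12}=0$, and under $\Pi_-$ we have $D_{12}\ge\delta$ with probability at least $0.99$. So under one of the priors, the error is at least $\delta/2$ with probability at least $0.49$. This proves the lower bound for distances.

An estimator of $s_1$ gives one of $s_2$ by relabelling, and hence one of $D_{12}$ with at most twice its worst-case risk. This proves the lower bound for rows. Theorem 3.1 gives both upper bounds. □

## C Polynomial time and low degree (Proof of Theorem 3.3)

*Proof of (a).* Let $\mathbf P'$ be $\mathbf P$ with row and column $i$ set to zero, and let $x=\mathrm Ea$. Then $s_i=\mathbf P'x/q$, and $a$ is independent of $\hat{\mathbf P}$.

We use the following case of [15, Theorem 2.1]. Consider a graph with independent edges of probability at most $d/n$ and expected adjacency matrix $\mathbf P'$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d$ nodes leaves an adjacency matrix $\mathbf A'$ with

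$$\delta:=\|\mathbf A'-\mathbf P'\|_{\mathrm{op}}\le C(\sqrt d+\sqrt{d'}),$$

where $d'$ is its maximum degree.

We delete the edges at the $\lceil n/d\rceil$ nodes of largest degree, so $d'\le2d+(d/n)\sum_j(\deg_j-2d)_+$. Since $\mathrm E(\deg_j-2d)_+\le\mathrm{Var}(\deg_j)/d\le1$, we get $\mathrm Ed'\le3d$.

By Weyl's inequality, soft-thresholding $\mathbf A'$ at level $\delta$ gives Frobenius norm at most $\|\mathbf P'\|_F\le d$. So the chosen level is at most $\delta$, and $\|\hat{\mathbf P}-\mathbf P'\|_{\mathrm{op}}\le2\delta$. Therefore

$$\mathrm E|\hat{\mathbf P}(a-x)|^2\le\rho\,\mathrm E\|\hat{\mathbf P}\|_F^2\le\rho d^2,\qquad |(\hat{\mathbf P}-\mathbf P')x|\le2\delta\rho\sqrt n.$$

Divide these two vectors by $q\sqrt n=\rho d\sqrt n$. On the exceptional event, clipping bounds the error by one. We obtain

$$\mathrm E\|\hat s_i-s_i\|_2^2\le\frac2d+\frac{C(d+\mathrm Ed')}{d^2}+\frac1n\le\frac Cd.$$

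Let $R=\max\{1,\sqrt d\,\|\hat s_i-s_i\|_2\}$. The vector of absolute errors, divided by $R$, is feasible in the definition of $\Psi$. So $\|\hat s_i-s_i\|\le R\Psi$, and $\mathrm ER^2\le C$. □

*Proof of (b).* Take a maximizer in the definition of $\Psi$, sort it, and raise every entry to at least $d^{-1/2}$. The resulting $w$ satisfies $\|w\|\ge\Psi$ and $|w|^2\le2n/d$. Use the construction of Section B with this $w$. Under $\mathbb P_0$ we have $D_{12}=0$, and Lemma B.1 gives the separation under $\Pi_-$.

For sets $\alpha\subseteq(J\cup\{1,2,3\})\times I$, the functions

$$\chi_\alpha=\prod_{(j,l)\in\alpha}\frac{\mathbf A_{jl}-\rho/2}{\sqrt{(\rho/2)(1-\rho/2)}}$$

form an orthonormal basis under $\mathbb P_0$. Their means under $\mathbb P_-$ are $\mathrm E\prod_{(j,l)\in\alpha}\sqrt\lambda\,u_j\xi_l$. By Cauchy–Schwarz, it suffices to show

$$\sum_{1\le|\alpha|\le1/q}(\mathrm E_-\chi_\alpha)^2\le C\eta^4.\tag{6}$$

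Replace sets of size $r$ by sequences of length $r$, and divide by $r!$. Sequences with repetitions add only squares. Hence

$$\sum_{|\alpha|=r}(\mathrm E_-\chi_\alpha)^2\le\frac{\lambda^r}{r!}\,\mathrm E\langle u,u'\rangle^r\ \mathrm E\langle\xi,\xi'\rangle^r.$$

This vanishes for odd $r$. For $r=2t$, use $\mathrm E\langle\xi,\xi'\rangle^{2t}\le(2t)!\,m^t/(2^tt!)$ and (5) to bound it by

$$\frac{(q/2)^t}{t!}\,\eta^{4t}\,\mathrm E(3+\Sigma)^{2t}.\tag{7}$$

Let $0\le\theta\le1$. Negative association and the bound $\cosh z\le1+z^2$ on $[0,1]$ give

$$\mathrm Ee^{\theta\Sigma}\le e^{\theta^2|w|^4/m}\le e^{16\theta^2/q}.$$

Since $\Sigma$ is symmetric and $q\le1$, it follows that $\mathrm E\cosh(\theta(3+\Sigma))\le e^{21\theta^2/q}$. For $t\le1/q$ we may take $\theta=\sqrt{tq}$, which gives

$$\mathrm E(3+\Sigma)^{2t}\le(2t)!\,(tq)^{-t}e^{21t}.$$

As $(2t)!/t!\le(2t)^t$, expression (7) is at most $(e^{21}\eta^4)^t$. Summing this geometric series proves (6) for $\eta\le c$. □
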